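\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Y}{\mathbb Y}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcN}{\mathcal N}
\newcommand{\Sptn}{\operatorname{Sp}(2n,\R)}
\newcommand{\sptn}{\mathfrak{sp}(2n,\R)}
\newcommand{\SpStnp}{\operatorname{SpSt}(2n,2p)}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Polynomial curves on the symplectic Stiefel manifold: interpolation of arbitrary data and the sharp approximation rate}
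\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Data on the symplectic Stiefel manifold $\SpStnp$ is usually interpolated in local coordinates, such as those of a retraction with closed-form inverse. The data must then fit into one chart, and each evaluation calls for a matrix function. We show that, for data depending on one parameter, one can instead use matrix polynomials that stay exactly on the manifold. The worst-case price is a factor of two in the degree, independently of the dimensions.

Any $k+1$ points are interpolated at any prescribed distinct nodes by such a polynomial of degree at most $2k+2$. For $n\ge 2p$, degree $2k+1$ suffices. For $k\ge1$ and all $n\geq p$, some data requires degree at least $2k+1$. Hermite data is treated as well. Moreover, for all $n\ge p$, a curve that is holomorphic in the Bernstein ellipse with parameter $\rho$ is approximated in degree $d$ with error $\mathcal O(r^{-d/2})$ for every $1<r<\rho$. The exponent $1/2$ cannot be improved.
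\end{abstract}

\section{Introduction}
The standard way to interpolate samples on a manifold is to transfer them to a vector space, interpolate by polynomials there, and transfer the result back. This routine is a main reason for the interest in retractions with a computable inverse \cite{GawlikLeok,JZ1,JZ2}. On the symplectic Stiefel manifold $\SpStnp$, $1\le p\le n$, such an inverse is available for the Cayley retraction \cite{BZ} and for Zimmermann's polar-light retraction \cite{Zimmermann}. The routine has two drawbacks. All samples must lie in one chart, and every evaluation of the interpolant requires a matrix inverse or a matrix square root.

Both drawbacks disappear if the interpolant is a real matrix polynomial $P(t)=P_0+tP_1+\dots+t^dP_d$ with
\begin{equation}
\label{eq:sympoly}
P(t)^TJ_nP(t)=J_p\quad\text{for all }t\in\R,
\end{equation}
where $J_n,J_p$ are the structure matrices of Section~\ref{sec:background}. We call such a $P$ a \emph{symplectic polynomial}. These curves suit parametric versions of symplectic model reduction \cite{PengMohseni}: for a fixed matrix $S$, the reduced matrix $P(t)^TSP(t)$ is determined by $2d+1$ precomputed blocks of size $2p\times2p$.

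On the classical Stiefel manifold, every polynomial curve is bounded and hence constant. On $\SpStnp$ this obstruction is absent, but \eqref{eq:sympoly} is still a severe constraint. For $n=p$, a naive count of equations and unknowns suggests that $k+1$ samples call for degree $(n+\frac12)k$. This work shows that the true factor is two.
\begin{enumerate}
\item Any $m$ Lagrange or Hermite conditions on $\SpStnp$ can be met in degree $2m$. If there are at least two nodes, some data requires degree at least $2m-1$. For $k+1\geq 2$ point values and $n\ge2p$, the least degree that serves all data is exactly $2k+1$ (Theorem~\ref{thm:interp}).
\item Let a curve $U:[-1,1]\to\SpStnp$ be holomorphic in the Bernstein ellipse with parameter $\rho$, and let $e_d(U)$ be its uniform distance to the symplectic polynomials of degree at most $d$. Then
\[
\limsup_{d\to\infty}e_d(U)^{1/d}\le\rho^{-1/2},
\]
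and equality occurs for all $n$, $p$ and $\rho$ (Theorem~\ref{thm:approx}). Without the constraint, Bernstein's classical bound is $\rho^{-1}$. For $n\ge 2p$, equality is attained by a ray of the polar-light retraction.
\end{enumerate}

The mere existence of polynomial interpolants and approximants follows from known factorizations. Jin, Lin and Xiao \cite{JinLinXiao} write every symplectic matrix as a product of five unit triangular ones, and interpolating the factors gives degree $5k$. By a theorem of de Seguins Pazzis \cite[Thm.~1.6]{dSP}, every symplectic matrix is a product of three symplectic matrices $I+N$ with $N^2=0$. This yields a cubic through any two points. Factoring a symplectic matrix function into shears, cf.\ \cite{IKL}, yields polynomial approximants, but the degree is multiplied by the number of factors. We are not aware of earlier sharp results for more than two points and general dimensions, or for the rate of approximation.

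The interpolation problem is a real analogue of optimal lifting in number theory. Extending work of Sarnak, Kamber and Varj\'u \cite{KamberVarju} lift every element of $\operatorname{SL}_n(\mathbb Z/q\mathbb Z)$ to an element of $\operatorname{SL}_n(\mathbb Z)$ of norm $\mathcal O(q^2\log q)$, and they show that the exponent $2$ is optimal. Sardari and Zargar \cite{SardariZargar} treat a single quadric over $\mathbb F_q[t]$. Our lower bounds adapt the tangent space argument of \cite{KamberVarju}, which goes back to Sarnak. The upper bound in \cite{KamberVarju} lifts all rows but one almost freely, which is impossible when all rows are coupled as in \eqref{eq:sympoly}. Instead, we deform reparameterized quadratic curves. This strategy is borrowed from the theory of rational curves \cite{KMM,ChenZhu}, but both theorems are proved with linear algebra and elementary analysis.

\section{Background: Symplectic matrices and frames}
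\label{sec:background}
Let $I_{n,p}$ consist of the first $p$ columns of $I_n$, and put
\[
J=J_n=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\quad
E=\begin{bmatrix}I_{n,p}&0\\0&I_{n,p}\end{bmatrix},
\]
and $W=\diag(I_n,0)\in\R^{2n\times 2n}$. The spectral norm is denoted by $\|\cdot\|$. For $A\in\C^{2a\times2b}$, we write $A^+=J_b^TA^TJ_a$, without complex conjugation. Then $(AB)^+=B^+A^+$, $A^{++}=A$, $\|A^+\|=\|A\|$, and $\tr A^+=\tr A$ for square $A$. The symplectic Stiefel manifold \cite{GSAS,BZ} is
\[
\SpStnp=\{U\in\R^{2n\times2p}\mid U^+U=I_{2p}\}.
\]
For $p=n$, it is the group $\Sptn$, whose Lie algebra is $\sptn=\{\Omega\mid J\Omega\in\sym(2n)\}$. A matrix with $n\times n$ blocks $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is symplectic if and only if
\begin{equation}
\label{eq:blocks}
A^TC,\ B^TD\in\sym(n),\qquad A^TD-C^TB=I.
\end{equation}
A subspace of $\R^{2n}$ is \emph{Lagrangian} if it equals its own $J$-orthogonal complement. We use five elementary tools.

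\paragraph{Witt's theorem}
If real matrices $V,V'$ with $2n$ rows have full column rank and $V^TJV=V'^TJV'$, then $V'=gV$ for some $g\in\Sptn$ \cite[Ch.~III]{Artin}. In particular, every $U\in\SpStnp$ has a \emph{lift} $g\in\Sptn$ with $U=gE$. Likewise, every basis of a Lagrangian subspace forms the last $n$ columns of a symplectic matrix.

\paragraph{General position}
The group $\Sptn$ is a connected analytic manifold. Hence finitely many polynomials, none of which vanishes identically on $\Sptn$, are simultaneously nonzero at almost all of its points.

\paragraph{A linear chart}
The linear map
\[
\pi(M)=\tfrac12\bigl(JM+(JM)^T\bigr)
\]
satisfies $\pi(I)=0$ and maps $\sptn$ isomorphically onto $\sym(2n)$. By the inverse function theorem, there are a neighborhood $\mcN$ of $I$ in $\Sptn$ and a constant $c_0$ with
\begin{equation}
\label{eq:chart}
\|M-M'\|\le c_0\|\pi(M)-\pi(M')\|,\quad M,M'\in\mcN.
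\end{equation}

\paragraph{Moving a frame to a nearby frame}
Let $U^+U=V^+V=I$, with $U,V$ real or complex. Put $X=U+V$ and $T=I+V^+U$. If $T$ is invertible, define
\begin{equation}
\label{eq:transport}
h(U,V)=(I-XT^{-1}X^+)(I-2UU^+).
\end{equation}
The first factor is symplectic, because $X^+X=T+T^+$. It maps $U$ to $-V$, because $X^+U=T$. The second factor is the special case $V=U$ of the first. Thus $h(U,V)$ is symplectic, $h(U,V)U=V$, and $h(U,U)=I$.

\paragraph{A second-order constraint}
For $U,V\in\SpStnp$, the trace of $(V-U)^+(V-U)$ equals $4p-2\tr(U^+V)$. Therefore
\begin{equation}
\label{eq:trace}
\Bigl|\tfrac1{2p}\tr(U^+V)-1\Bigr|\le\tfrac12\|V-U\|^2.
\end{equation}
This inequality is the source of the lower bounds in both theorems.

\section{Symplectic polynomials through arbitrary data}
Fix nodes $t_0<\dots<t_k$ with multiplicities $m_i\ge1$, and let $m=\sum_im_i$. The data consists of smooth curves $U_i$ on $\SpStnp$, each defined near $t_i$. We seek a symplectic polynomial with
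\begin{equation}
\label{eq:problem}
P(t)-U_i(t)=\mathcal O(|t-t_i|^{m_i}),\quad i=0,\dots,k.
\end{equation}
Lagrange interpolation is the case $m_0=\dots=m_k=1$. We first work with square matrices and return to frames in Section~\ref{sec:position}.

\subsection{Two of the three block equations suffice}
Deforming a solution requires equations with a surjective linearization. We obtain them by fixing the leading coefficient and dropping one condition from \eqref{eq:blocks}. For $P=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$, set
\[
F(P)=\bigl(A^TC-C^TA,\ A^TD-C^TB-I\bigr).
\]
The values of $F$ lie in $\Y:=\Skew(n)\times\R^{n\times n}$.

\begin{lemma}
\label{lem:two}
Let $P$ be a real $2n\times2n$ matrix polynomial with leading term $c\,t^dW$, where $c\ne0$ and $d\ge1$. Then $\deg F(P)<2d$, and $P$ is symplectic if and only if $F(P)=0$. In this case, the differential $dF_P$ maps the matrix polynomials of degree $<d$ onto the $\Y$-valued polynomials of degree $<2d$.
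\end{lemma}
\begin{proof}
The block $A$ has leading term $c\,t^dI$, and $B,C,D$ have degree $<d$. This gives the degree bound. By \eqref{eq:blocks}, a symplectic $P$ has $F(P)=0$.

Conversely, let $F(P)=0$. For large $t$, the matrix $A$ is invertible, $CA^{-1}$ is symmetric, and $D=A^{-T}+CA^{-1}B$. Hence
\[
B^TD-D^TB=(A^{-1}B)^T-A^{-1}B.
\]
The left-hand side is a polynomial, and the right-hand side tends to zero as $t\to\infty$. So both vanish, and $P$ is symplectic.

For the surjectivity, we first solve
\begin{equation}
\label{eq:bezout}
A^TY-C^TX=M,\qquad \deg X,\ \deg Y<d,
\end{equation}
for an arbitrary $n\times n$ polynomial $M$ of degree $<2d$. Division with remainder gives $BM=AQ+X$ with $\deg X<d$. Put $Y=DM-CQ$. The equation in \eqref{eq:bezout} follows from $F(P)=0$. Since $A^TY=M+C^TX$ has degree $<2d$, we also have $\deg Y<d$.

Now consider a variation with blocks $\dot A,\dot B,\dot C,\dot D$, and abbreviate $M_1=A^T\dot C-C^T\dot A$ and $M_2=A^T\dot D-C^T\dot B$. Its image under $dF_P$ is
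\[
\bigl(M_1-M_1^T,\ M_2+\dot A^TD-\dot C^TB\bigr).
\]
By \eqref{eq:bezout}, we can prescribe the first component through $(\dot A,\dot C)$ and then the second through $(\dot B,\dot D)$.
\end{proof}

\subsection{Quadratic building blocks}
Call $g\in\Sptn$ \emph{regular} if its lower right block $D$ has $n$ distinct nonzero complex eigenvalues. This means that the product of the determinant and the discriminant of $D$ is nonzero. The matrix $\diag(\Lambda^{-1},\Lambda)$ with $\Lambda=\diag(1,\dots,n)$ is regular, so almost every $g$ is regular.

\paragraph{Ansatz}
Let $g$ be regular. By a classical theorem of Frobenius, cf.\ \cite{TausskyZassenhaus}, we have $D=S_1S_2$ with real symmetric factors. To see this, write $D=T\Lambda T^{-1}$, where $T$ is real and $\Lambda$ is block diagonal with real blocks $[a]$ or $\left[\begin{smallmatrix}a&b\\-b&a\end{smallmatrix}\right]$. Let $\Sigma$ have the corresponding blocks $[1]$ or $\diag(1,-1)$, and take $S_1=T\Lambda\Sigma T^T$ and $S_2=T^{-T}\Sigma T^{-1}$. We set
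\begin{equation}
\label{eq:conic}
\gamma(s)=\begin{bmatrix}I&sS_1^{-1}\\0&I\end{bmatrix}g
\begin{bmatrix}I&0\\sS_2^{-1}&I\end{bmatrix}.
\end{equation}
This is a symplectic polynomial with $\gamma(0)=g$. Since $S_1^{-1}DS_2^{-1}=I$, its leading term is $s^2W$, \emph{independently of $g$}. The common leading term will allow us to join the curves that belong to different samples.

\paragraph{Moving the base point}
The product map $(S_1,S_2)\mapsto S_1S_2$ from $\sym(n)^2$ to $\R^{n\times n}$ is a submersion at the chosen factors. Indeed, suppose that
\[
\tr\bigl(N(\dot S_1S_2+S_1\dot S_2)\bigr)=0\quad\text{for all }\dot S_1,\dot S_2\in\sym(n).
\]
Then $S_2N$ and $NS_1$ are skew-symmetric, and thus
\[
ND=-S_1N^TS_2=DN.
\]
As $D$ has distinct eigenvalues, $N$ is a polynomial in $D$. Each matrix $S_2(S_1S_2)^j$ is symmetric, so $S_2N$ is also symmetric. This forces $N=0$.

Consequently, the factors can be chosen smoothly for all $g'\in\Sptn$ near $g$. Then \eqref{eq:conic} gives a smooth family of symplectic polynomials with value $g'$ at $0$ and leading term $s^2W$. Differentiating this family in the direction $g\Omega$, $\Omega\in\sptn$, produces an element $g\Omega+sZ_1$ of the kernel of $dF_\gamma$. Here $\pi(\Omega)\in\sym(2n)$ is arbitrary. Together with Lemma~\ref{lem:two} for $d=2$, this proves the following.

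\begin{lemma}
\label{lem:conic}
Let $g$ be regular and let $\gamma$ be given by \eqref{eq:conic}. For $Z=(Z_0,Z_1)\in(\R^{2n\times2n})^2$, write $dF_\gamma[Z_0+sZ_1]=\sum_{j=0}^3s^j\ell_j(Z)$. Then the linear map
\[
\mcL Z=\bigl(\ell_0(Z),\dots,\ell_3(Z),\ \pi(g^{-1}Z_0)\bigr)
\]
is onto $\Y^4\times\sym(2n)$.
\end{lemma}

\paragraph{Reparameterization}
Let $w$ be a real scalar polynomial of degree $\mu\geq1$. Every polynomial of degree $<4\mu$ has a unique expansion $\sum_{j=0}^3f_jw^j$ with $\deg f_j<\mu$. We call the $f_j$ its \emph{digits}. If $Z(t)=(Z_0(t),Z_1(t))$ is a polynomial of degree $<\mu$, then
\begin{equation}
\label{eq:digits}
dF_{\gamma\circ w}[Z_0+wZ_1](t)=\sum_{j=0}^3w(t)^j\,\ell_j(Z(t)),
\end{equation}
because $F$ acts pointwise. So the digits of this polynomial are the $\ell_j(Z(t))$. Applying a right inverse of $\mcL$ coefficient by coefficient, we can prescribe these four digits and $\pi(g^{-1}Z_0(t))$ arbitrarily among the polynomials of degree $<\mu$. The same right inverse serves for every $w$ and every $\mu$.

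\subsection{Gluing the building blocks}
Let $g_i$ be smooth curves in $\Sptn$, defined near $t_i$. Assume that $g_i(t_i)$ is regular for $i\ge1$, and put $d_i=2m_i$ for these $i$. At the first node, we allow two cases:
\begin{enumerate}
\item[(I)] $g_0(t_0)$ is regular, and $d_0=2m_0$;
\item[(II)] $g_0(t_0)=J$, $m_0=1$, and $d_0=1$.
\end{enumerate}
Let $d=\sum_id_i$ and
\[
\omega(t)=\prod_{j=0}^k(t-t_j)^{d_j},\qquad \omega_i(t)=\frac{\omega(t)}{(t-t_i)^{d_i}}.
\]
We have $\omega_i(t_i)>0$, since $t_0$ is the leftmost node and $d_1,\dots,d_k$ are even.

\paragraph{Ansatz}
For $\varepsilon>0$, introduce the local scales and variables
\[
\delta_i=\bigl(\varepsilon/\omega_i(t_i)\bigr)^{1/d_i},\qquad s_i=(t-t_i)/\delta_i.
\]
Let $\Gamma_i(s)$ be unknown matrix polynomials with leading terms $s^{d_i}W$, and put
\begin{equation}
\label{eq:glue}
P_\varepsilon(t)=\frac{\omega(t)}{\varepsilon}\Bigl(W+\sum_{j=0}^kR_j(t)\Bigr),
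\end{equation}
where $R_j(t)=s_j^{-d_j}\Gamma_j(s_j)-W$. The function $R_j$ is a combination of the powers $(\delta_j/(t-t_j))^l$ with $1\le l\le d_j$. Hence $P_\varepsilon$ is a polynomial with leading term $\varepsilon^{-1}t^dW$. At $t=t_i+\delta_is$, it takes the value
\[
\Gamma_i^\delta(s):=\frac{\omega_i(t)}{\omega_i(t_i)}\Bigl(\Gamma_i(s)+s^{d_i}\sum_{j\ne i}R_j(t)\Bigr).
\]
The factor $\omega_i(t)$ clears all denominators. So the coefficients of $\Gamma_i^\delta$ are polynomials in $\delta=(\delta_0,\dots,\delta_k)$ and in the coefficients of the $\Gamma_j$. We may therefore regard $\delta\in\R^{k+1}$ as a free parameter. Every $R_j$ carries a factor $\delta_j$, so $\Gamma_i^0=\Gamma_i$.

With a further unknown $H\in\Sptn$, we impose for $i=0,\dots,k$
\begin{align}
F(\Gamma_i^\delta)(s)&=\mathcal O(s^{2d_i}),\label{eq:sys1}\\
\pi\bigl(g_i(t_i+\delta_is)^{-1}H^{-1}\Gamma_i^\delta(s)\bigr)&=\mathcal O(s^{m_i}).\label{eq:sys2}
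\end{align}
These are finitely many equations for Taylor coefficients at $s=0$. They depend smoothly on the unknowns and on $\delta$.

\paragraph{The system at $\delta=0$}
Here the equations of node $i$ involve only $\Gamma_i$ and $H$. We solve them with $H=I$.

At a node with $d_i=2m_i$, take $\Gamma_i(s)=\gamma_i(s^{m_i})$, where $\gamma_i$ is the curve \eqref{eq:conic} through $g_i(t_i)$. This satisfies \eqref{eq:sys1} and \eqref{eq:sys2}. By \eqref{eq:digits} with $w=s^{m_i}$, the derivative of these equations with respect to $\Gamma_i$ is surjective.

In case (II), take $\Gamma_0(s)=J+sW$, which is symplectic by \eqref{eq:blocks} and satisfies \eqref{eq:sys2}. By Lemma~\ref{lem:two}, the derivative of \eqref{eq:sys1} with respect to $\Gamma_0$ is surjective. A variation $\dot H=\Omega$ leaves \eqref{eq:sys1} unchanged and changes \eqref{eq:sys2} by $-\pi(J^{-1}\Omega J)$, which is an arbitrary symmetric matrix.

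In both cases, any linearized system can be solved first at node $0$ and then at each remaining node. Thus the derivative of the whole system with respect to the unknowns is surjective.

\paragraph{The system for small $\varepsilon$}
By the implicit function theorem, there is a nearby solution for every small $\delta$. We take the $\delta$ that belongs to a small $\varepsilon>0$. By \eqref{eq:sys1}, the polynomial $F(P_\varepsilon)$ vanishes to order $2d_i$ at each $t_i$. Its degree is less than $2d$, so it is zero. By Lemma~\ref{lem:two}, $P_\varepsilon$ is symplectic.

The argument of $\pi$ in \eqref{eq:sys2} is therefore symplectic, and it lies in $\mcN$ for $s$ near $0$. By \eqref{eq:chart}, it equals $I+\mathcal O(s^{m_i})$. With $P=H^{-1}P_\varepsilon$, we have obtained the following result.

\begin{lemma}
\label{lem:glue}
Let $g_i(t_i)$ be regular for $i\geq1$. There is a symplectic polynomial $P$ with $P(t)-g_i(t)=\mathcal O(|t-t_i|^{m_i})$ for all $i$, of degree $2m$ in case \textup{(I)} and of degree $2m-1$ in case \textup{(II)}.
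\end{lemma}

\subsection{Moving the data into general position}
\label{sec:position}
We return to \eqref{eq:problem}. Any lift $\bar g_i$ of $U_i(t_i)$ extends to the smooth lift $g_i(t)=h(U_i(t_i),U_i(t))\bar g_i$ of the curve $U_i$. If $P$ interpolates the $g_i$, then $PE$ solves \eqref{eq:problem}. We may also multiply all $g_i$ by common symplectic matrices from the left and from the right, since this can be undone without changing the degree.

For almost every $H\in\Sptn$, all $H\bar g_i$ are regular. Hence \emph{case \textup{(I)} can always be arranged}.

Now let $m_0=1$. Left multiplication by $J\bar g_0^{-1}$ leads to case (II) for almost all tuples of lifts. Since $g\mapsto gE$ is a surjective submersion, case (II) can be arranged for almost all tuples $(U_0(t_0),\dots,U_k(t_k))$. For $n\ge2p$, the freedom in the lifts removes the exceptions.

\begin{lemma}
\label{lem:position}
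Let $n\ge2p$ and $U\in\SpStnp$. Then $U$ has a lift $g$ such that $K^TJgK$ is regular for almost every $K\in\Sptn$.
\end{lemma}
\begin{proof}
It suffices to find $g$ and one such $K$. The lower right block of $K^TJgK$ is $Y^TJgY$, where $Y$ consists of the last $n$ columns of $K$. Here $Y$ can be any basis of a Lagrangian subspace.

\emph{Step 1: The block can be made invertible.}
Let $\Pi$ be the symmetric $n\times n$ permutation matrix that swaps the indices $j$ and $j+p$ for $j\le p$. The subspace $L=\{(x,\Pi x)\mid x\in\R^n\}$ is Lagrangian, and $L\cap\ran E=\{0\}$.

For almost every $H\in\Sptn$, the Lagrangian subspace $L'=HL$ satisfies both $L'\cap\ran U=\{0\}$ and $L'\cap L=\{0\}$. Indeed, each condition says that a sum of squared minors is nonzero. The first holds if $H$ is a lift of $U$, and the second holds for $H=J$.

The map $x\mapsto E^TJx$ from $L$ to $\R^{2p}$ is onto. Otherwise, a nonzero vector of $\ran E$ would be $J$-orthogonal to $L$ and would thus lie in $L$. Likewise, $x\mapsto U^TJx$ maps $L'$ onto $\R^{2p}$. So there are bases $Y$ of $L$ and $Y'$ of $L'$ with
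\[
E^TJY=U^TJY'=\begin{bmatrix}I_{2p}&0\end{bmatrix}.
\]
Witt's theorem, applied to $[E\ \ Y]$ and $[U\ \ Y']$, gives a lift $g$ of $U$ with $gY=Y'$. The matrix $M=Y^TJgY=Y^TJY'$ is invertible, because $L\cap L'=\{0\}$.

\emph{Step 2: The eigenvalues can be separated.}
A change of basis $Y\mapsto YT$ replaces $M$ by $T^TMT$, which is similar to $MTT^T$. We thus need a positive definite $S$ such that $MS$ has distinct nonzero eigenvalues. This asks for a polynomial in $S$ to be nonzero, so it suffices to find a symmetric $S$ with this property.

We show by induction on the size that such an $S$ exists for every invertible real $M$. The claim is invariant under congruence and is trivial in size one. If $M$ is skew-symmetric, we may assume $M=J_l$ and take $S=\diag(1,\dots,l,1,\dots,l)$. Otherwise, we may assume $M_{11}\ne0$. The Schur complement $M'$ of this entry is invertible. Choose $S'$ for $M'$ by induction, and let $S=\diag(1,\eta S')$. As $\eta\to0$, one eigenvalue of $MS$ tends to $M_{11}$, and
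\[
\eta^{1-n}\det(MS-\eta zI)\to M_{11}\det(M'S'-zI).
\]
The other eigenvalues are therefore $\eta(z_j+o(1))$, where the $z_j$ are the eigenvalues of $M'S'$. For small $\eta\neq 0$, all eigenvalues are distinct and nonzero.
\end{proof}

For $n\ge2p$ and $m_0=1$, normalize the data so that $U_0(t_0)=E$ and $\bar g_0=I$. Choose the other lifts by Lemma~\ref{lem:position}, and choose one $K$ that works for all of them. Since $K^TJK=J$, the curves $K^TJg_i(t)K$ fall under case (II).

\subsection{A lower bound for the degree}
Let $k\ge1$, and take the constant data $U_0=-E$ and $U_i=E$ for $i\ge1$. For a symplectic polynomial $P$ that solves \eqref{eq:problem}, consider the scalar polynomial
\[
\tau(t)=\tfrac1{2p}\tr\bigl(E^+P(t)\bigr).
\]
By \eqref{eq:trace}, $\tau+1$ vanishes to order $2m_0$ at $t_0$, and $\tau-1$ vanishes to order $2m_i$ at $t_i$ for $i\ge1$. In particular, $\tau$ is not constant. Its derivative has at least $\sum_i(2m_i-1)=2m-k-1$ zeros at the nodes, counted with multiplicity. Rolle's theorem supplies $k-1$ further zeros between $t_1,\dots,t_k$. Hence $\deg P\ge\deg\tau\ge2m-1$.

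Combining this with Lemma~\ref{lem:glue} and Section~\ref{sec:position}, we arrive at the first main result.

\begin{theorem}
\label{thm:interp}
Let $1\le p\le n$, and let $t_0<\dots<t_k$ be arbitrary nodes with multiplicities $m_i$ of sum $m$.
\begin{enumerate}
\item[(a)] For all data on $\SpStnp$, problem \eqref{eq:problem} is solved by a symplectic polynomial of degree at most $2m$.
\item[(b)] Let $m_0=1$. If $n\ge2p$, degree $2m-1$ suffices for all data. If $n<2p$, it suffices for almost all values $(U_0(t_0),\dots,U_k(t_k))$.
\item[(c)] If $k\ge1$, there is data for which every solution has degree at least $2m-1$.
\end{enumerate}
In particular, for $k\ge1$, the least degree in which any $k+1$ points can be interpolated at the given nodes is $2k+1$ if $n\ge2p$. It is $2k+1$ or $2k+2$ if $n<2p$.
\end{theorem}

On large symplectic groups, typical Lagrange data is nearly as expensive as the worst case. Two square complex symplectic polynomials define the same point of the affine Grassmannian at $t=\infty$ only if they differ by a constant right factor. Those of degree at most $d$ lie in the Schubert cells indexed by $d\ge\lambda_1\ge\dots\ge\lambda_n\ge0$. These cells have dimension $\sum_j2(n+1-j)\lambda_j\le dn(n+1)$ \cite[Sec.~2.1]{Zhu}. The polynomials thus form a variety of dimension at most $n(2n+1)+dn(n+1)$, whereas the data has dimension $(k+1)n(2n+1)$. So for $n=p$, almost all data requires $d\ge\bigl(2-\frac1{n+1}\bigr)k$.

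\section{Approximation of analytic curves}
The interpolant \eqref{eq:glue} may be large between the nodes. For samples of an analytic curve, we now construct interpolants with a controlled error.

Let $\mcE_\rho$, $\rho>1$, be the open region bounded by the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. Let $T_j$ be the Chebyshev polynomials. We use two theorems of Bernstein \cite[Ch.~8]{Trefethen}.
\begin{enumerate}
\item[(B1)] If $f=\sum_ja_jT_j$ is holomorphic and bounded by $M$ in $\mcE_R$, then $\|a_j\|\le2MR^{-j}$.
\item[(B2)] If $f$ is approximated uniformly on $[-1,1]$ by polynomials of degree $d$ with error $\mathcal O(R^{-d})$, then $f$ extends holomorphically to $\mcE_R$.
\end{enumerate}
Throughout this section, $U:[-1,1]\to\SpStnp$ extends holomorphically to $\mcE_\rho$, and $1<r<R<\rho$. We define
\[
e_d(U)=\inf_P\max_{|t|\le1}\|U(t)-P(t)\|,
\]
where $P$ ranges over the symplectic polynomials of degree at most $d$.

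\subsection{Reduction to curves near the identity}
The first step is a standard factorization into shears, cf.\ \cite{IKL}. It is wasteful in the degree, but we apply it only once, with a fixed accuracy.

\begin{lemma}
\label{lem:runge}
For every $\eta>0$, we can write $U=QGE$, where $Q$ is a square symplectic polynomial, $G$ is holomorphic in $\mcE_R$ with $\|G-I\|\le\eta$, and $G(t)\in\Sptn$ for $t\in[-1,1]$.
\end{lemma}
\begin{proof}
The identity $U^+U=I$ extends to $\mcE_\rho$. Fix $R<R'<\rho$ and a lift $g_0$ of $U(0)$. With $h$ from \eqref{eq:transport}, set
\[
h_j(z)=h\bigl(U(\tfrac{j-1}{q}z),\,U(\tfrac jqz)\bigr),\quad j=1,\dots,q.
\]
For large $q$, these functions are holomorphic and uniformly close to $I$ on $\mcE_{R'}$. Their product $g=h_q\cdots h_1g_0$ satisfies $gE=U$.

Choose a basis of $\sptn$ of the form $N_l=v_lv_l^TJ$. Since $N_l^2=0$, each $I+x_lN_l$ is symplectic. The map $x\mapsto\prod_l(I+x_lN_l)$ is biholomorphic from a neighborhood of $0$ onto a neighborhood of $I$ in the complex symplectic group, and it commutes with complex conjugation. Thus, for large $q$, the function $g$ is a finite product of factors $I+f(z)N_l$, times $g_0$. Each $f$ is holomorphic in $\mcE_{R'}$ and real on $[-1,1]$.

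Let $Q$ be the same product with each $f$ replaced by a partial sum of its Chebyshev series. Then $Q$ is a symplectic polynomial, and $Q\to g$ uniformly on $\mcE_R$ as the sums get longer. Take $G=Q^+g$.
\end{proof}

\subsection{A symplectic Chebyshev interpolant}
\paragraph{Ansatz}
Fix a regular $g_*\in\Sptn$, its curve $\gamma$ from \eqref{eq:conic}, and a right inverse $\mcR$ of the map $\mcL$ from Lemma~\ref{lem:conic}. These depend only on $n$. For $m\ge1$, let $w=r^{-m}T_m$. We look for a polynomial $Z=(Z_0,Z_1)$ of degree $<m$ such that
\begin{equation}
\label{eq:ansatz}
P_Z=\gamma(w)+Z_0+wZ_1
\end{equation}
is symplectic and $\pi(g_*^{-1}Z_0)=y$. Here $y$ is the ordinary interpolant of $\pi(G)$ at the $m$ zeros of $T_m$.

The leading term of $P_Z$ is a positive multiple of $t^{2m}W$. By Lemma~\ref{lem:two}, $P_Z$ is symplectic if the four digits of $F(P_Z)$ vanish. The map $F$ is quadratic, and $F(\gamma(w))=0$. By \eqref{eq:digits}, our requirements take the form
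\begin{equation}
\label{eq:quadratic}
\mcL Z+\mcB(Z,Z)=(0,y).
\end{equation}
To define $\mcB$, let $F_2$ be the symmetric bilinear map associated with the quadratic part of $F$. Then $\mcB(Z,Z')$ consists of the four digits of $F_2(Z_0+wZ_1,Z_0'+wZ_1')$, followed by a zero.

\paragraph{Bounds that are uniform in $m$}
On tuples of matrices, we use the maximum of the spectral norms. For $f=\sum_ja_jT_j$, define
\[
|f|_r=\sum_j\|a_j\|r^j.
\]
This norm dominates the uniform norm on $[-1,1]$, and $|w|_r=1$. It is submultiplicative, because $2T_iT_j=T_{i+j}+T_{|i-j|}$. Since $\mcR$ acts on each coefficient separately, $|\mcR f|_r\le c_1|f|_r$ with $c_1=\|\mcR\|$.

To bound the digits, note that $T_m=r^mw$ and
\begin{equation}
\label{eq:division}
T_j=2r^mT_{j-m}\,w-T_{|j-2m|},\qquad j>m.
\end{equation}
For $j<4m$, at most two applications of these identities complete the division of $T_j$ by $w$. The quotient has norm at most $4r^j$, and the remainder has norm at most $r^j$. By linearity and repeated division, the digits of any $f$ of degree $<4m$ satisfy $|f_j|_r\le4^j|f|_r$. Hence
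\[
|\mcB(Z,Z')|_r\le c_2|Z|_r|Z'|_r,
\]
where $c_2>0$ depends on neither $m$ nor $r$.

The same identities show that, at the zeros of $T_m$, each $T_j$ with $j\ge m$ coincides with $0$ or with some $\pm T_i$, $i<m$. Since $\pi(G)=\pi(G-I)$, it follows from (B1) that
\begin{gather}
|y|_r\le|\pi(G)|_r\le\eta':=\frac{2\eta}{1-r/R},\notag\\
\max_{|t|\le1}\|\pi(G(t))-y(t)\|\le2\eta'r^{-m}.\label{eq:alias}
\end{gather}

\paragraph{Solving the quadratic system}
Choose $\eta$ so small that $8c_1^2c_2\eta'\le1$, and consider the map
\[
Z\mapsto\mcR\bigl((0,y)-\mcB(Z,Z)\bigr)
\]
on the ball $|Z|_r\le2c_1\eta'$. Its values have norm at most $c_1(\eta'+4c_1^2c_2\eta'^2)\le\frac32c_1\eta'$. Its Lipschitz constant is at most $4c_1^2c_2\eta'\le\frac12$. It therefore has a fixed point $Z$ in this ball, and applying $\mcL$ shows that $Z$ solves \eqref{eq:quadratic}. Algorithm~\ref{alg:cheb} collects the steps.

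\begin{algorithm}[Symplectic Chebyshev interpolation]
\label{alg:cheb}
\leavevmode
\begin{algorithmic}[1]
\REQUIRE{$U=QGE$ as in Lemma~\ref{lem:runge}, with $\eta$ small; $m$, $r$.}
\STATE{$w\leftarrow r^{-m}T_m$, \ $Z\leftarrow0$.}
\STATE{$y\leftarrow$ interpolant of $\pi(G)$ at the zeros of $T_m$.}
\STATE{Iterate $Z\leftarrow\mcR((0,y)-\mcB(Z,Z))$ to convergence.}
\ENSURE{$P\leftarrow Q\,g_*^{-1}\bigl(\gamma(w)+Z_0+wZ_1\bigr)E$.}
\end{algorithmic}
\end{algorithm}

\paragraph{The error}
The polynomial $\hat P=g_*^{-1}P_Z$ is symplectic. On $[-1,1]$, we have $|w(t)|\le r^{-m}$, and so
\[
\hat P(t)=I+g_*^{-1}Z_0(t)+\mathcal O(r^{-m}).
\]
The remainder is uniform in $t$ and vanishes at the zeros of $T_m$. If $\eta$ was chosen small enough, then $G(t)$ and $\hat P(t)$ lie in $\mcN$ for all $t\in[-1,1]$ and all large $m$. Since $\pi(g_*^{-1}Z_0)=y$, the bound \eqref{eq:alias} gives
\[
\pi(\hat P(t))-\pi(G(t))=\mathcal O(r^{-m}).
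\]
This difference also vanishes at the zeros of $T_m$. By \eqref{eq:chart}, both properties pass to $\hat P-G$, and hence to $P-U=Q(\hat P-G)E$. The degree of $P$ is at most $2m+\deg Q$, and $Q$ does not depend on $m$.

\subsection{Polar-factor curves attain the bound}
Let $b=\frac12(\rho-\rho^{-1})$ be the minor semi-axis of $\mcE_\rho$. Choose a real $\Delta$ with $E^+\Delta+\Delta^+E=0$ and $\Delta^+\Delta=b^{-2}I$. The choice $\Delta=b^{-1}EJ_p$ works for all $n\ge p$. Then
\begin{equation}
\label{eq:extremal}
U(t)=\frac{E+t\Delta}{f(t)},\qquad f(t)=\sqrt{1+t^2/b^2},
\end{equation}
is a curve on $\SpStnp$ that is holomorphic in $\mcE_\rho$. It is the symplectic polar factor of the tangent line $E+t\Delta$. For $n\ge2p$, one can also choose $\Delta$ with $E^+\Delta=0$. Then \eqref{eq:extremal} is the image of $t\Delta$ under the polar-light retraction of \cite{Zimmermann} at $E$.

Suppose that a symplectic polynomial $P$ of degree at most $d$ approximates \eqref{eq:extremal} with uniform error $\varepsilon$. By \eqref{eq:trace},
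\[
\Bigl|\tfrac1{2p}\tr\bigl((E+t\Delta)^+P(t)\bigr)-f(t)\Bigr|\le\tfrac12f(1)\,\varepsilon^2
\]
on $[-1,1]$. So a scalar polynomial of degree at most $d+1$ approximates $f$ with the \emph{squared} error. If $\limsup e_d(U)^{1/d}$ were smaller than $\rho^{-1/2}$, then by (B2), $f$ would extend holomorphically to an ellipse that contains $ib$. This is impossible, because $f^2$ has a simple zero there. The proof of the second main result is now complete.

\begin{theorem}
\label{thm:approx}
Let $1\le p\le n$ and $\rho>1$.
\begin{enumerate}
\item[(a)] Let $U:[-1,1]\to\SpStnp$ extend holomorphically to $\mcE_\rho$, and let $1<r<\rho$. There are constants $C$ and $\nu$, depending on $U$ and $r$, with the following property. For all large $m$, some symplectic polynomial $P$ of degree at most $2m+\nu$ interpolates $U$ at the zeros of $T_m$ and satisfies
\[
\max_{|t|\le1}\|U(t)-P(t)\|\le Cr^{-m}.
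\]
In particular, $\limsup_{d\to\infty}e_d(U)^{1/d}\le\rho^{-1/2}$.
\item[(b)] The curve \eqref{eq:extremal} is holomorphic in $\mcE_\rho$ and satisfies $\limsup_{d\to\infty}e_d(U)^{1/d}=\rho^{-1/2}$.
\end{enumerate}
\end{theorem}

\section{Demonstration}
We give two examples with $n=p=1$ that can be checked by hand. In this case, a matrix is symplectic if and only if its determinant is one. The map $P\mapsto E(P\otimes I_p)$ carries both examples to $\SpStnp$.

\subsection{Data outside the retraction charts}
Neither the inverse Cayley retraction nor the inverse polar-light retraction at $I$ is defined at $-I$. The cubic
\[
P(t)=\begin{bmatrix}t&t^2-1\\1-t^2&2t-t^3\end{bmatrix}
\]
has determinant one and satisfies $P(\pm1)=\pm I$. By the proof of Theorem~\ref{thm:interp}(c), no symplectic polynomial of lower degree joins these two points.

\subsection{Where the square root comes from}
Let $a=\frac12(\rho+\rho^{-1})$ and $U(t)=\diag\bigl((a-t)^{-1},\,a-t\bigr)$. With $w=T_m(t)/T_m(a)$, the matrix
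\[
P(t)=\begin{bmatrix}\dfrac{1-w^2}{a-t}&w\\[2ex]-w&a-t\end{bmatrix}
\]
is a polynomial of degree $2m-1$ with determinant one. It interpolates $U$ at the zeros of $T_m$. Its diagonal alone approximates $U$ to order $\rho^{-2m}$, but has determinant $1-w^2$. The off-diagonal entries repair this defect, and their size is its square root, of order $\rho^{-m}$.

\section{Conclusions and future work}
In one parameter, data on the symplectic Stiefel manifold can be interpolated by polynomials that satisfy the constraint exactly, whether or not the data fits into a chart. Evaluating such an interpolant takes only linear combinations of stored matrices. In the worst case, the constraint doubles the degree, both for interpolation and for the approximation of analytic curves.

For Lagrange data, the worst-case degree is determined exactly when $n\ge2p$. For $p\le n<2p$, our bounds leave the two values $2k+1$ and $2k+2$; for $k=1$, the smaller one is correct by \cite{dSP}. The interpolants come from the implicit function theorem or from a contraction, not from a closed formula. We have not estimated the constants $C$ and $\nu$, and we have not tested Algorithm~\ref{alg:cheb} in floating-point arithmetic. It works with $2n\times2n$ matrices, so a reduced version would be needed for $n\gg p$. The optimal degree for several parameters remains open.

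\end{document}
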